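\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\whp}{w.h.p.}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Random Quantum 3-SAT: The Satisfiability Threshold Is $0.917935\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random quantum 3-SAT, each of $m$ clauses forbids one random vector on three out of $n$ qubits. A solution is a nonzero state, possibly entangled, that satisfies every clause exactly. Product solutions are known to exist up to density $m/n=0.917935\ldots$, the threshold of random 3-XORSAT. Whether entangled solutions survive beyond that density has been open since 2009. We prove that they do not, which determines the threshold. The result holds for Haar-random clauses, and for every other law of rank-one clauses that is invariant under single-qubit unitaries. In fact, with probability $1-O(1/n)$, satisfiability is lost at the very step at which the clauses can no longer be matched to distinct qubits. The proof rests on a deterministic theorem: a satisfiable formula with no product solution must contain a subhypergraph of a special shape. The same theorem gives the threshold $1.794\ldots$ for random rank-one clauses on pairs of qutrits.
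\end{abstract}

\section{Introduction}

In 2006, Bravyi~\cite{bravyi} proposed a linear-algebraic version of Satisfiability. There are $n$ sites, each carrying a copy of $\C^d$. They are called qubits if $d=2$ and qutrits if $d=3$. A \emph{clause} $a$ consists of a nonempty set $e_a$ of sites and a nonzero linear functional $f_a$ on the tensor product of their spaces. A state $\psi\in(\C^d)^{\otimes n}$ satisfies $a$ if
\[
(f_a\otimes \mathrm{id})\,\psi=0 \enspace .
\]
A \emph{formula} is a list of clauses, and the sets $e_a$ form its hypergraph. The states satisfying all clauses form a subspace $V$, and the formula is \emph{satisfiable} if $V\neq 0$. In physical terms, $V$ is the zero-energy space of a sum of local rank-one projectors. When $d=2$ and every clause has $k$ sites, this is quantum $k$-SAT. It is solvable in polynomial time for $k=2$~\cite{bravyi}, while its promise version is $\mathrm{QMA}_1$-complete for $k\ge3$~\cite{gosset}.

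Classical $k$-SAT is the case where each $f_a$ is a tensor product of $k$ coordinate functionals. In a random classical formula the law of a clause is invariant under exchanging the two values of any variable. Correspondingly, we call a law of functionals \emph{invariant} if it is preserved by every unitary change of basis at a single site. The standard example is the \emph{Haar} law, which is uniform on the unit sphere of all functionals. Another is the law of a product of $k$ independent, uniformly random single-site functionals.

Let $H_k(n,m)$ be a uniformly random $k$-uniform hypergraph with $n$ vertices and $m$ edges. Let $Q_{k,d}(n,m)$ be the formula obtained by giving its edges independent functionals from a fixed invariant law. We write \whp\ for ``with probability tending to $1$ as $n\to\infty$'', and we round $rn$ down to an integer. For the Haar law, this model was introduced by Laumann, Moessner, Scardicchio and Sondhi~\cite{lmss}. Its basic problem, as posed by Bravyi, Moore and Russell~\cite{bmr}, is to prove the following statement and find the constant in it.

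\medskip
\noindent{\bf Quantum Threshold Conjecture:} \emph{For each $k\geq 3$ there is a constant $r_k$ such that $Q_{k,2}(n,rn)$ is \whp\ satisfiable for $r<r_k$ and \whp\ unsatisfiable for $r>r_k$.}
\medskip

One obtains a lower bound by looking only at \emph{product solutions}, that is, nonzero solutions of the form $z_1\otimes\cdots\otimes z_n$. Call a hypergraph \emph{orientable} if each edge can be assigned to one of its vertices so that no vertex receives more than $d-1$ edges. For qubits this is a matching of the clauses to distinct qubits. Laumann, L\"auchli, Moessner, Scardicchio and Sondhi~\cite{llmss} showed that a generic formula on qubits has a product solution exactly when its hypergraph is orientable. For $k=3$ this happens up to density
\begin{equation}\label{eq:rstar}
r^*=\frac{\xi}{3(1-e^{-\xi})^2}=0.917935\ldots,
\qquad\text{where $\xi>0$ solves}\qquad
\frac{\xi(1-e^{-\xi})}{1-e^{-\xi}-\xi e^{-\xi}}=3 \enspace .
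\end{equation}

Product states have only $n$ degrees of freedom, whereas general states have $2^n-1$. For large $k$ the extra freedom matters a great deal. Product solutions disappear before density $1$, but Ambainis, Kempe and Sattath~\cite{aks} showed that entangled solutions persist up to density $\Omega(2^k/k^2)$. For $k=3$ it has not been known whether there is any such entangled phase. The upper bound $3.594$ of~\cite{bmr} was recently lowered by Ravelomanana~\cite{ravelo}, but a gap remained.

We close this gap. Our first result is

\begin{theorem}\label{thm:main}
For every invariant law, $Q_{3,2}(n,rn)$ \whp\ has a product solution if $r<r^*$, and is \whp\ unsatisfiable if $r>r^*$.
\end{theorem}

In fact we identify the clause at which satisfiability is lost, and the dimension of $V$ at every step. List all triples of qubits in uniformly random order, give them independent functionals, and let $Q_m$ consist of the first $m$ clauses. For a set $S$ of clauses, let $\deg_S(v)$ be the number of clauses of $S$ that contain the site $v$.

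\begin{theorem}\label{thm:process}
For every invariant law, with probability $1-O(1/n)$ the following hold for all $m$ simultaneously.
\begin{enumerate}
\item[(a)] $Q_m$ is satisfiable if and only if its hypergraph is orientable. In that case it has a product solution.
\item[(b)] The solution space of $Q_m$ has dimension
\begin{equation}\label{eq:dim}
\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\prod_{v=1}^n\bigl(2-\deg_S(v)\bigr) \enspace .
\end{equation}
\item[(c)] If the law is Haar, the solution space of $Q_m$ is spanned by product solutions.
\end{enumerate}
\end{theorem}

So a bipartite matching algorithm decides random quantum 3-SAT correctly with probability $1-O(1/n)$ at every density, even inside the critical window. Our method also locates the threshold for two-site clauses on qutrits.

\begin{theorem}\label{thm:qutrit}
Let $c^*=1.794\ldots$ be the constant defined in Theorem~\ref{thm:orient} below. For every invariant law, $Q_{2,3}(n,cn)$ \whp\ has a product solution if $c<c^*$, and is \whp\ unsatisfiable if $c>c^*$.
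\end{theorem}

These theorems concern exact satisfiability. We do not estimate the ground state energy above the threshold, and we do not determine $r_k$ for any $k\ge4$.

\subsection{Product solutions and the role of knots}

In their work on classical random $k$-SAT, Achlioptas and Moore~\cite{am} bounded the threshold from below by keeping only a tractable subset of the solutions, namely those whose complement is also a solution. That restriction costs a factor of about two. They also proposed studying problems in which a group acts on the domain of the variables. Here the group is the unitary group, and the tractable solutions are the product states. Our task is to show that this time the restriction costs nothing. We do so by finding a combinatorial structure without which entanglement cannot help.

\begin{definition}
Given a set $S$ of clauses, call a site $v$ \emph{heavy} if $\deg_S(v)\ge d+1$, and let $h(S)$ be the number of heavy sites. The set $S$ is a \emph{knot} if $|S|\ge2$ and
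\[
(d-1)\,h(S)\ \ge\ |S|-1 \enspace .
\]
\end{definition}

Being a knot depends only on $d$ and the hypergraph. The next theorem assumes neither randomness nor genericity. Clauses may have any sizes, and several clauses may have the same set of sites, so projectors of higher rank are included.

\begin{theorem}\label{thm:knot}
Let $d\ge 2$. Every satisfiable formula that has no product solution contains a knot $S$. Moreover, $S$ can be chosen so that $(d-1)h(S)=|S|-1$ and no site has $2\le\deg_S(v)\le d$.
\end{theorem}

For the models in Table~\ref{tab}, knots are so constrained that the random hypergraph has none until well after it has stopped being orientable.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Clauses act on & Shape of a knot & Threshold\\ \hline
two qubits & three clauses on one pair & $1/2$ \ \cite{lmss}\\
three qubits & nearly 3-regular subhypergraph & $0.917935\ldots$ \ (Theorem~\ref{thm:main})\\
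two qutrits & nearly 4-regular subgraph & $1.794\ldots$ \ (Theorem~\ref{thm:qutrit})
\end{tabular}
\caption{Satisfiability thresholds for Haar-random rank-one clauses.}\label{tab}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:first} explains informally where knots come from. Section~\ref{sec:ground} states the lemmas that reduce our results on random formulas to the absence of knots. We exclude knots for quantum 3-SAT in Section~\ref{sec:three} and for qutrits in Section~\ref{sec:qutrit}. The algebraic proofs are in Sections~\ref{sec:product} and~\ref{sec:koszul}. Section~\ref{sec:conc} lists open questions.

\section{Related Work}\label{sec:related}

\subsection{Random satisfiability, classical and quantum}

Achlioptas and Moore~\cite{am} showed that the classical $k$-SAT threshold has order $2^k$. Achlioptas and Peres~\cite{ap} found the leading constant, and Ding, Sly and Sun~\cite{dss} found the exact value for large $k$. Dubois and Mandler~\cite{dm} proved that the number $r^*$ in~\eqref{eq:rstar} is the threshold of random 3-XORSAT.

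For quantum formulas, Laumann et al.~\cite{lmss} observed that on a fixed hypergraph $\dim V$ takes its minimum value for almost all functionals. They proved $r_2=1/2$, and they showed that a generic clause multiplies $\dim V$ by at most $1-2^{-k}$. This is the analogue of the first moment bound, and for $k=3$ it gives unsatisfiability above density $5.191$. Bravyi, Moore and Russell~\cite{bmr} reached $3.594$ by applying the same idea to small trees of clauses. Ravelomanana's improvement~\cite{ravelo} also follows the decay of $\dim V$, using a Shearer-type inequality for subspaces of tensor products. Chan and Xu~\cite{chanxu} obtained strong refutations of random quantum 3-SAT at constant density.

The quantum local lemma of~\cite{aks} yields an entangled satisfiable phase for $k\ge13$. Sattath, Morampudi, Laumann and Moessner~\cite{smlm} proved a quantum version of Shearer's criterion. Combining it with a non-rigorous cavity calculation, they predicted such a phase for all $k\ge7$.

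\subsection{Product solutions}

The orientability criterion of~\cite{llmss} was studied further by Lee, Macris, Ravelomanana and Vantalon~\cite{lmrv}. Aldi, Gharibian and Rudolph~\cite{agr} extended it to higher local dimension by intersection theory. Our Lemma~\ref{lem:product} is essentially this known criterion. We include a proof because we need it for all invariant laws.

For two-site clauses on qubits, Chen, Chen, Duan, Ji and Zeng~\cite{ccdjz} proved that a satisfiable formula has a solution which is a product of one- and two-qubit states. Theorem~\ref{thm:knot} is a statement of the same kind for clauses of any size.

Our proof of Theorem~\ref{thm:knot} computes the cohomology of a Koszul complex on a product of projective spaces. This is a classical technique in the theory of multihomogeneous resultants; see Weyman and Zelevinsky~\cite{wz} and Dickenstein and Emiris~\cite{de}. Our contribution is to apply it to quantum satisfiability, where it turns into a sparsity condition on the hypergraph, and to show that this condition holds beyond the product threshold.

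\section{Entanglement and knots: first look}\label{sec:first}

\subsection{Unsatisfiability as a question of degree}

Regard $f_a$ as a multilinear polynomial in the vectors $z_v\in\C^d$, $v\in e_a$. The product solutions are the common zeros of these polynomials with every $z_v\ne0$. If there are none, the Nullstellensatz says that the ideal generated by the $f_a$ contains every form of sufficiently high degree in each $z_v$.

Unsatisfiability is a stronger statement. A state is a linear functional on the multilinear forms in $z_1,\dots,z_n$, and it is a solution when it annihilates the multilinear part of the ideal. Hence $V=0$ means that the ideal already contains every form of degree \emph{one} in each $z_v$. A formula needs entanglement precisely when the Nullstellensatz holds in high degree but fails in degree one.

\subsection{Why three is special}

For qubits, the obstructions to lowering the degree are indexed by sets $S$ of clauses. At the site $v$, the set $S$ contributes the Laurent monomials $x^iy^j$ with $i+j=1-\deg_S(v)$ in which $i$ and $j$ are both nonnegative or both negative. Monomials of the first kind exist when $\deg_S(v)\le1$, and monomials of the second kind exist when $\deg_S(v)\ge3$. We will see that $S$ can be an obstruction only if it uses the second kind at exactly $|S|-1$ sites.

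These sites use up at least $3|S|-3$ incidences between clauses and sites. Clauses of size two supply only $2|S|$ incidences, so the only knot consists of three clauses on one pair of qubits. Entanglement really is needed there: three generic clauses on two qubits leave a one-dimensional solution space, spanned by an entangled state.

Clauses of size three supply $3|S|$ incidences, which leaves just three to spare. A knot is therefore 3-regular up to a bounded error. At density $r^*$ the average degree of the whole hypergraph is about $2.75$, and a first moment calculation will show that no such subhypergraph is present.

The same counting applies to some formulas that are not random at all.

\begin{corollary}
Consider a formula on qubits in which any two clauses share at most one qubit, and whose clause--qubit incidence graph is planar. If it is satisfiable, then it has a product solution.
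\end{corollary}

\noindent{\bf Proof.} A knot has a heavy site, so it has $s\ge3$ clauses. These clauses and $s-1$ heavy sites span a bipartite graph with $N=2s-1$ vertices and at least $3s-3$ edges. This graph is planar and has no cycle shorter than six. By Euler's formula it has at most $\max\{N-1,\,3(N-2)/2\}<3s-3$ edges. So there is no knot, and Theorem~\ref{thm:knot} applies.\qed

\section{Groundwork}\label{sec:ground}

\subsection{Generative Models}\label{sec:models}

When counting knots we draw the $m$ edges independently, each as a uniformly random ordered tuple of $k$ distinct vertices. Conditioned on the $m$ underlying sets being different, the result is $H_k(n,m)$. For $k\ge2$ and $m=O(n)$, the probability of this event is bounded away from zero. Hence a property that has probability $O(1/n)$ in the independent model also has probability $O(1/n)$ in $H_k(n,m)$.

We will use the known thresholds for orientability. Let $P_j(\xi)$ be the probability that a Poisson variable of mean $\xi$ is at least $j$.

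\begin{theorem}\label{thm:orient}
\mbox{}
\begin{enumerate}
\item[(i)] {\rm \cite{dgmmpr,fp,fm}} Let $d=2$. Then $H_3(n,rn)$ is \whp\ orientable for $r<r^*$ and \whp\ not orientable for $r>r^*$.
\item[(ii)] {\rm \cite{csw,fr}} Let $d=3$. Let $\xi>0$ solve $\xi P_2(\xi)=4P_3(\xi)$, and put $c^*=\xi/(2P_2(\xi))=1.794\ldots$ Then $H_2(n,cn)$ is \whp\ orientable for $c<c^*$ and \whp\ not orientable for $c>c^*$.
\end{enumerate}
\end{theorem}

\subsection{Strategy and Tools}

Up to scalars, the product states are the points of the variety $X=(\PP^{d-1})^n$. For a set $S$ of clauses, let $Z_S\subseteq X$ be the common zero set of the forms $f_a$, $a\in S$. When $S$ consists of all $m$ clauses we write $Z$. Call a formula \emph{proper} if, for every $S$, each irreducible component of $Z_S$ has codimension $|S|$. An empty $Z_S$ meets this requirement.

\begin{lemma}\label{lem:product}
Fix a hypergraph $H$.
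\begin{enumerate}
\item[(i)] If $H$ is orientable, then every formula on $H$ has a product solution.
\item[(ii)] If $H$ is not orientable, then no proper formula on $H$ has a product solution.
\item[(iii)] If the functionals are independent and have invariant laws, then the formula is almost surely proper.
\end{enumerate}
\end{lemma}

We prove this in Section~\ref{sec:product}. Together with Theorem~\ref{thm:knot}, it gives

\begin{corollary}\label{cor:key}
Suppose that $H$ has no knot, and that the functionals are independent with invariant laws. If $H$ is orientable, the formula has a product solution. Otherwise it is almost surely unsatisfiable.
\end{corollary}

The finer parts of Theorem~\ref{thm:process} come from the next lemma, which we prove along with Theorem~\ref{thm:knot} in Section~\ref{sec:koszul}. Let
\[
p_d(j)=\frac{(2-j)(3-j)\cdots(d-j)}{(d-1)!} \enspace ,
\]
so that $p_2(j)=2-j$.

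\begin{lemma}\label{lem:dim}
Suppose that $H$ has no knot. Then every proper formula on $H$ satisfies
\[
\dim V=\sum_{S}(-1)^{|S|}\prod_{v}p_d(\deg_S(v)) \enspace ,
\]
where $S$ ranges over all sets of clauses. If the functionals are independent and Haar distributed, then $V$ is almost surely spanned by product solutions.
\end{lemma}

As a check, take $t$ three-qubit clauses that share one qubit and are otherwise disjoint. The sum is $\sum_j(-1)^j\binom tj(2-j)4^{t-j}=2\cdot3^t+t\,3^{t-1}$, which agrees with the sunflower formula of~\cite{bmr}.

\section{Excluding Knots for Quantum 3-SAT}\label{sec:three}

\begin{lemma}\label{lem:three}
Let $d=2$ and $m\le5n/4$. Then $H_3(n,m)$ contains a knot with probability $O(1/n)$.
\end{lemma}

\noindent{\bf Proof.} We work in the independent model of Section~\ref{sec:models}. A knot with $s$ edges has at least $s-1\ge1$ vertices of degree three or more, so $3\le s\le\min\{m,n+1\}$.

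To witness such a knot, choose its $s$ edges and $s-1$ heavy vertices. Then give each chosen vertex three of the $3s$ positions in those edges. Three positions remain unused, so the positions can be distributed in $(3s)!/6^s$ ways. The chosen positions hold the prescribed vertices with probability at most $(n-2)^{-(3s-3)}$. Thus a knot of size $s$ exists with probability at most
\[
T_s=\binom ms\binom n{s-1}\frac{(3s)!}{6^s\,(n-2)^{3s-3}} \enspace .
\]
The first term is $T_3=O(n^{3+2-6})=O(1/n)$. For $3\le s<\min\{m,n+1\}$,
\begin{align*}
\frac{T_{s+1}}{T_s}
&=\frac{(m-s)(n-s+1)(3s+1)(3s+2)}{2s\,(n-2)^3}\\
&\le\frac94\cdot\frac{(m-s)(n-s+1)(2s+4)}{(n-2)^3}
\ \le\ \frac{(m+n+5)^3}{12\,(n-2)^3} \enspace .
\end{align*}
The first inequality uses $(3s+1)(3s+2)\le9s(s+2)$, and the second is the inequality of arithmetic and geometric means. Since $(9/4)^3/12<0.95$, the ratio is below $0.96$ for large $n$, uniformly in $s$. Therefore $\sum_sT_s\le25\,T_3=O(1/n)$.\qed

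\noindent{\bf Proof of Theorem~\ref{thm:process}.} Let $M=\lfloor5n/4\rfloor$, which exceeds $n$ when $n\ge4$. By Lemma~\ref{lem:three}, with probability $1-O(1/n)$ the first $M$ edges contain no knot. Assume this. For all $m\le M$, part (a) then holds almost surely by Corollary~\ref{cor:key}, and parts (b) and (c) by Lemmas~\ref{lem:product}(iii) and~\ref{lem:dim}.

A hypergraph with more than $n$ edges is not orientable. So $Q_M$ is unsatisfiable, and hence so is $Q_m$ for every $m>M$. This gives (a) and (c) for these $m$. For (b), the product in~\eqref{eq:dim} is a polynomial of degree at most $n$ in the $m>n$ indicator variables of $S$. Each of its monomials omits some variable, so the alternating sum is zero.\qed

Since $Q_m$ has the law of $Q_{3,2}(n,m)$, Theorem~\ref{thm:main} follows from Theorems~\ref{thm:process}(a) and~\ref{thm:orient}(i).

\section{Excluding Knots for Qutrits}\label{sec:qutrit}

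\begin{lemma}\label{lem:qutrit}
Let $d=3$ and $m\le1.85\,n$. Then $H_2(n,m)$ contains a knot with probability $O(1/n)$.
\end{lemma}

\noindent{\bf Proof.} We again use the independent model. Adding an edge destroys no knot, so we may assume that $m$ is odd and at most $1.85\,n+1$.

Heavy vertices now have degree at least four. A knot with $s$ edges and $h$ heavy vertices satisfies $2h\ge s-1$ and $4h\le2s$, so $s$ is $2h$ or $2h+1$. It has a heavy vertex, so $s\ge4$ and $h\ge2$. If $s=2h$, adjoin any further edge, which is possible because $m$ is odd. It therefore suffices to exclude, for each $h\ge2$, a set of $2h+1$ edges in which $h$ vertices have degree at least four. Counting witnesses as before, such a set exists with probability at most
\[
T_h=\binom m{2h+1}\binom nh\frac{(4h+2)!}{2\cdot24^h\,(n-1)^{4h}} \enspace .
\]
Here $T_2=O(n^{5+2-8})=O(1/n)$. Whenever $T_{h+1}>0$,
\begin{align*}
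\frac{T_{h+1}}{T_h}
&=\frac{(m-2h-1)(m-2h-2)(n-h)(4h+3)(4h+5)}{6(h+1)(n-1)^4}\\
&\le\frac29\cdot\frac{(m-2h)^2(2n-2h)(6h+6)}{(n-1)^4}
\ \le\ \frac29\left(\frac{m+n+3}{2(n-1)}\right)^{4} ,
\end{align*}
where we used $(4h+3)(4h+5)\le16(h+1)^2$ and then the inequality of means. Since $(2/9)(1.425)^4<0.92$, the terms decay geometrically for large $n$, and their sum is $O(1/n)$.\qed

\noindent{\bf Proof of Theorem~\ref{thm:qutrit}.} For $c<c^*$, apply Theorem~\ref{thm:orient}(ii) and Lemma~\ref{lem:product}(i). For $c^*<c\le1.85$, the graph is \whp\ not orientable and has no knot, so the formula is unsatisfiable by Corollary~\ref{cor:key}. For larger $c$, pass to a uniformly random subformula with $\lfloor1.85\,n\rfloor$ clauses.\qed

\section{Proof of Lemma~\ref{lem:product}}\label{sec:product}

For $t\in\mathbb Z^n$, let $\OO(t)$ be the line bundle on $X$ of degree $t_v$ on the $v$th factor. If $t\ge0$, its global sections are the polynomials that are homogeneous of degree $t_v$ in $z_v$ for each $v$. In particular $f_a$ is a section of $\OO(\mathbf 1_{e_a})$.

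(i) The cohomology ring of $X$ is $\mathbb Z[x_1,\dots,x_n]/(x_1^d,\dots,x_n^d)$. The top Chern class of the bundle $\bigoplus_a\OO(\mathbf 1_{e_a})$ is
\[
\prod_a\ \sum_{v\in e_a}x_v \enspace .
\]
Expanding gives one monomial for each way of assigning every edge to one of its vertices. The monomial is nonzero in the ring exactly when no vertex is used $d$ or more times. All coefficients are positive, so the class is nonzero if $H$ is orientable. On the other hand, a complex vector bundle with a nowhere vanishing section has top Chern class zero~\cite[\S9, \S14]{ms}. So the section $(f_a)_a$ vanishes somewhere, and that point is a product solution.

(ii) Apply Hall's theorem with $d-1$ copies of each vertex. It gives a set $S$ of edges whose union $U$ satisfies $|S|>(d-1)|U|$. The set $Z_S$ is defined by conditions on the factors in $U$ alone, so each of its components has codimension at most $(d-1)|U|$. For a proper formula this forces $Z_S=\emptyset$.

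(iii) We first show that $\Pr[f_a(z)=0]=0$ for every fixed $z\in X$. Single-site unitaries generate a group that acts transitively on $X$. By invariance, the probability is therefore the same for all $z$, and it equals the probability for an independent, uniformly random $z$. That probability is zero, because a nonzero multilinear form vanishes only on a null set.

Now fix $S$ and reveal its forms one at a time. Given the earlier forms, their zero set has finitely many irreducible components. Choose a point in each. Almost surely the next form vanishes at none of these points, so it does not vanish identically on any component. By Krull's principal ideal theorem, every component of the new zero set has codimension exactly one more than before. There are finitely many sets $S$, so the formula is almost surely proper.\qed

\section{Proofs of Theorem~\ref{thm:knot} and Lemma~\ref{lem:dim}}\label{sec:koszul}

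Throughout this section $H^i$ denotes the cohomology of a coherent sheaf on $X$, unless another space is named, and $\chi=\sum_i(-1)^i\dim H^i$. Both statements are trivial for $m=0$, so let $m\ge1$.

For a set $S$ of clauses, let $L_S$ be the line bundle of degree $1-\deg_S(v)$ on the $v$th factor. Let $K_j=\bigoplus_{|S|=j}L_S$. For $S=\{a_1<\dots<a_j\}$, map $L_S$ to $L_{S\setminus\{a_i\}}$ by multiplying with $(-1)^{i-1}f_{a_i}$. These maps define
\begin{equation}\label{eq:koszul}
0\longrightarrow K_m\longrightarrow\cdots\longrightarrow K_1\longrightarrow K_0 \enspace ,
\end{equation}
the Koszul complex of the forms $f_a$ tensored with $\OO(1,\dots,1)$. We use two standard facts.

\begin{fact}[{\cite[Ch.~17--18]{eisenbud}, \cite[App.~B]{laz}}]\label{fact:koszul}
If every component of $Z$ has codimension $m$, then~\eqref{eq:koszul} is exact at $K_j$ for all $j\ge1$. This includes the case $Z=\emptyset$, in which the map of sheaves $K_1\to K_0$ is also surjective.
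\end{fact}

\begin{fact}[{\cite[Thm.~III.5.1]{hart}, \cite{sw}}]\label{fact:bott}
The space $H^i(\PP^{d-1},\OO(t))$ is zero unless $i=0$ and $t\ge0$, or $i=d-1$ and $t\le-d$. The Euler characteristic of $\OO(t)$ is $(t+1)\cdots(t+d-1)/(d-1)!$. On the product $X$, the K\"unneth formula holds:
\[
H^i(\OO(t_1,\dots,t_n))=\bigoplus_{i_1+\dots+i_n=i}\ \bigotimes_{v}H^{i_v}(\PP^{d-1},\OO(t_v)) \enspace .
\]
\end{fact}

We begin with three observations.

\paragraph{The solution space.}
The space $H^0(K_0)$ consists of the multilinear forms in $z_1,\dots,z_n$, so it is the dual of $(\C^d)^{\otimes n}$. Likewise $H^0(L_{\{a\}})$ consists of the multilinear forms in the $z_v$ with $v\notin e_a$. Multiplication by $f_a$ from the latter space to the former is the transpose of $f_a\otimes\mathrm{id}$. Its image is therefore the annihilator of the states satisfying $a$. Summing over $a$, we get
\begin{equation}\label{eq:ann}
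V^\perp=\text{image of }\ H^0(K_1)\to H^0(K_0) \enspace ,
\end{equation}
where $V^\perp$ is the annihilator of $V$.

\paragraph{The cohomology of each term.}
Apply Fact~\ref{fact:bott} with $t_v=1-\deg_S(v)$. A site with $\deg_S(v)\le1$ has cohomology only in degree $0$. A heavy site has cohomology only in degree $d-1$. Any other site has none. Hence
\begin{equation}\label{eq:vanish}
H^i(L_S)\ne0\quad\Longrightarrow\quad i=(d-1)h(S)\ \text{ and no site has }\ 2\le\deg_S(v)\le d \enspace .
\end{equation}

\paragraph{Moving along the complex.}
Suppose that~\eqref{eq:koszul} is exact at $K_j$ for all $j\ge1$. Let $B_j\subseteq K_j$ be the image of $K_{j+1}$, with $B_m=0$. For $1\le j\le m$ there is a short exact sequence $0\to B_j\to K_j\to B_{j-1}\to0$. It gives exact sequences
\begin{equation}\label{eq:les}
H^i(K_j)\longrightarrow H^i(B_{j-1})\longrightarrow H^{i+1}(B_j) \enspace .
\end{equation}
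Fix $i\ge1$, and suppose that $H^{i+j-2}(K_j)=0$ for all $j\ge2$. Then~\eqref{eq:les} gives a chain of injections
\[
H^i(B_1)\hookrightarrow H^{i+1}(B_2)\hookrightarrow\cdots\hookrightarrow H^{i+m-1}(B_m)=0 \enspace .
\]
So for each $i\geq 1$,
\begin{equation}\label{eq:chase}
H^{i+j-2}(K_j)=0\ \text{ for all } j\ge2\quad\Longrightarrow\quad H^i(B_1)=0 \enspace .
\end{equation}
Finally, if $H^1(B_1)=0$, then~\eqref{eq:les} with $i=0$ and $j=1$ shows that $H^0(K_1)$ maps onto $H^0(B_0)$. By~\eqref{eq:ann},
\begin{equation}\label{eq:key}
H^1(B_1)=0\quad\Longrightarrow\quad V^\perp=H^0(B_0) \enspace .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:knot}.} Suppose that the formula has no product solution, and that it has no knot with the two additional properties in the theorem. We show that $V=0$.

Since $Z=\emptyset$, Fact~\ref{fact:koszul} says that~\eqref{eq:koszul} is exact and that $B_0=K_0$. By~\eqref{eq:vanish}, a set $S$ with $|S|=j\ge2$ and $H^{j-1}(L_S)\ne0$ would be a knot of exactly the excluded kind. So $H^{j-1}(K_j)=0$ for all $j\ge2$. Now~\eqref{eq:chase} with $i=1$ gives $H^1(B_1)=0$, and~\eqref{eq:key} gives $V^\perp=H^0(K_0)$. Every functional vanishes on $V$, so $V=0$.\qed

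\noindent{\bf Proof of Lemma~\ref{lem:dim}.} The formula is proper, so~\eqref{eq:koszul} is exact at $K_j$ for all $j\ge1$. There is no knot, so~\eqref{eq:vanish} gives $H^i(K_j)=0$ whenever $j\ge2$ and $i\ge j-1$. By~\eqref{eq:chase}, $H^i(B_1)=0$ for every $i\ge1$. In particular $V^\perp=H^0(B_0)$.

A set with at most one clause has no heavy site. Hence $K_0$ and $K_1$ have no cohomology in positive degree. By~\eqref{eq:les} with $j=1$, neither does $B_0$. Since $\chi$ is additive on short exact sequences,
\[
\dim V=\dim H^0(K_0)-\dim H^0(B_0)=\chi(K_0)-\chi(B_0)=\sum_{j=0}^m(-1)^j\chi(K_j) \enspace .
\]
Fact~\ref{fact:bott} gives $\chi(L_S)=\prod_vp_d(\deg_S(v))$, which proves the dimension formula.

Now let the functionals be independent and Haar distributed. By Lemma~\ref{lem:product}(iii) the formula is almost surely proper. For each $a$, the multilinear forms on $e_a$ make up a linear system with no base points. By Bertini's theorem~\cite[Cor.~III.10.9]{hart}, a general member of such a system cuts a smooth complex projective variety in a smooth, possibly empty, subscheme. The exceptional members lie in a proper algebraic subset, which has Haar measure zero. Adding the clauses one at a time, we find that the scheme they define is almost surely smooth, and hence reduced.

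The sheaf $B_0$ is the ideal sheaf of this scheme tensored with $\OO(1,\dots,1)$. Because the scheme is reduced, $H^0(B_0)$ is the space of all multilinear forms that vanish at every point of $Z$. This is the annihilator of the span of the product solutions. It also equals $V^\perp$, so that span is $V$.\qed

\section{Conclusions}\label{sec:conc}

Earlier upper bounds for random quantum $k$-SAT followed the decay of $\dim V$ as clauses are added. We have instead compared general solutions with product solutions directly. For $k=3$ the comparison shows that the threshold exists, that it equals the threshold of 3-XORSAT, and that no range of densities is satisfiable by entangled states alone. The only property of the clause law that we needed is its symmetry under single-site unitaries.

For $k\ge4$ a knot can leave a constant fraction of its incidences unconstrained, and the count in Section~\ref{sec:three} no longer applies. For $k\ge13$ the conclusion itself is false~\cite{aks}. We end with some questions.

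\begin{enumerate}
\item What is the least $k$ for which random quantum $k$-SAT has an entangled satisfiable phase? By Theorem~\ref{thm:main} it is at least $4$. Can generic clauses make knots harmless when $k=4$?
\item Is the ground state energy of Haar-random quantum 3-SAT linear in $n$ for every $r>r^*$? A version of Theorem~\ref{thm:knot} that turns states of low energy into product states of low energy would be a natural route.
\item Theorem~\ref{thm:knot} gives a necessary condition for entanglement to help. Which knots actually support a satisfiable formula with no product solution?
\item Can a product solution be approximated in polynomial time at all densities below $r^*$? A matching certifies that one exists, but does not construct it.
\end{enumerate}

\end{document}
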